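# Spatial Supply Repositioning with Few Unprofitable Locations: The Optimal Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle sharing operator repositions a fixed fleet over $n$ locations and observes only censored demand. Jiang, Sun, and Shen (2025) obtain regret $\mathrm{poly}(n)\sqrt T$ against the best base-stock policy under a cost condition: at every location, a trip is worth at least the cost of bringing its vehicle back. They ask whether, without this condition, the dimension must enter the exponent of $T$. We determine the exponent when the condition may fail at $k$ locations and holds with a positive margin elsewhere. Under i.i.d. demand, the best exponent attainable with a factor polynomial in $n$ is exactly
$$\max\Big\{\frac12,\ \frac{k}{k+2}\Big\}.$$
Square-root regret therefore survives two unprofitable locations and fails at three. The lower bound uses uniform costs, an arbitrarily small violation, and $O(k+\log T)$ locations. The matching algorithm shares censored observations among convex surrogate problems. Under adversarial demand, one unprofitable location already forces regret $\widetilde\Omega(T^{2/3})$.

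## 1. Introduction

One-way rentals move vehicles away from where they are needed, and the operator pays to move them back. At most locations a trip is worth this expense. A service region may nevertheless contain a few locations, such as remote suburbs, where it is not.

This distinction is central to the learning theory of Jiang, Sun, and Shen (2025), henceforth JSS. When no location is unprofitable, their SOAR algorithm has regret $O(n^{2.5}\sqrt T)$. For correlated, censored demand, their only guarantee otherwise is the Lipschitz-bandit bound $\widetilde O(nT^{n/(n+1)})$. They leave open whether that exponent is necessary (JSS, Section 6.1). We show exactly how the exponent deteriorates as unprofitable locations are added, when the dependence on network size must remain polynomial.

### 1.1. Main Contributions

1. **Lower Bound.** With $k\ge2$ unprofitable locations among $O(k+\log T)$, every algorithm has regret $T^{k/(k+2)}/\mathrm{poly}(n)$ on some i.i.d. instance (Theorem 1). Censoring is essential, since uncensored data permit regret $\widetilde O(n^3\sqrt T)$ for all costs (JSS, Theorem 7).

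2. **Matching Algorithm.** For every $k$, regret $\mathrm{poly}(n,\log T)\,T^{\max\{1/2,\,k/(k+2)\}}$ is attainable (Theorem 2). Demand may have atoms and arbitrary spatial correlation. Taking $k=n$ shows that the lower bound $\Omega(T^{n/(n+1)})$ considered by JSS does not hold.

3. **Adversarial Demand.** The guarantee of SOAR also covers arbitrary demand sequences. That guarantee cannot tolerate even one unprofitable location (Proposition 1).

### 1.2. Related Literature

*Learning with Censored Demand.* Square-root regret is known for the censored newsvendor, with stochastic or adversarial demand (Huh and Rusmevichientong 2009, Lugosi et al. 2017). Han et al. (2026) study biased sample averages for censored inventory control. Castiglioni et al. (2026) learn a distribution function from threshold queries in constant dimension, with an exponent that does not depend on the dimension. The closest work is JSS. We use their model, their surrogate cost and their location-by-location exploration, and we extend their convexity argument. Their Proposition 4 hides the correlation of two demands behind the fleet constraint. Our lower bound hides a parity of many demands in the same way.

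*Bandits and Optimization.* Our lower bounds use the single-good-arm argument of Auer et al. (2002) and the switching-cost theorem of Dekel et al. (2014). Reducing a problem with $k$ nonconvex directions to about $\varepsilon^{-k/2}$ convex problems is familiar from Vavasis (1992). Our algorithm also draws on multilevel Monte Carlo (Giles 2008), center-of-gravity cuts (Grünbaum 1960) and barycentric spanners (Awerbuch and Kleinberg 2008). Agarwal et al. (2013) use cutting methods for convex bandits.

## 2. Model

*Inventory Network.* Inventory lies in the simplex $\Delta=\{y\in\mathbb R^n_+:\sum_iy_i=1\}$, where $n\ge2$. Period $t$ has a demand vector $d_t\in[0,1]^n$ and a row-stochastic origin-to-destination matrix $P_t$. Truncating demand at the fleet size changes neither sales nor regret. Except in Section 6.2, the pairs $(d_t,P_t)$ are i.i.d. with an unknown law.

*Inventory Update.* The operator repositions from $x_t$ to $y_t$. It then observes $P_t$ and the sales $w_t=y_t\wedge d_t$, where $\wedge$ is the coordinatewise minimum. The next state is $x_{t+1}=y_t-w_t+P_t^\top w_t$.

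*Cost Structure.* The known repositioning costs $c_{ij}$ and lost-sales costs $l_{ij}$ are scaled into $[0,1]$, with $c_{ii}=0$. Repositioning costs $M(y_t-x_t)$, the value of a minimum-cost flow. By duality,
$$M(z)=\max\{\pi^\top z:\ \pi_j-\pi_i\le c_{ij}\text{ for all }i,j\}.$$
After removing a term that does not depend on the policy, the period cost is
$$\widetilde C_t=M(y_t-x_t)-\sum_{i,j}l_{ij}P_{t,ij}w_{t,i}.$$

The *margin* of location $i$ is $\sum_jP_{t,ij}(l_{ij}-c_{ji})$. The cost condition of JSS (their Assumption 2) says that all margins are nonnegative.

**Assumption 1 ($k$ Exceptional Locations).** For some $\gamma\in(0,1]$, every location $i>k$ has margin at least $\gamma$ almost surely.

Nothing is assumed about locations $1,\dots,k$. The operator knows these locations, $\gamma$ and $T$.

## 3. Benchmark Policy and Learning Setup

A base-stock policy sets $y_t=S$ in every period. As in JSS, $\mathrm{Regret}(T)$ is the expected total cost of the algorithm minus the smallest expected total cost of a base-stock policy. Define
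$$h(w,P)=M(w-P^\top w)-\sum_{i,j}l_{ij}P_{ij}w_i,\qquad F(y)=\mathbb E\,h(y\wedge d,P),\qquad F^*=\min_\Delta F.$$
The expected total cost of base-stock level $S$ is within $1$ of $TF(S)$. Since $M$ is subadditive,
$$\mathrm{Regret}(T)\le1+\mathbb E\sum_{t=1}^T\big[F(y_t)-F^*+\mathbf 1\{y_t\ne y_{t-1}\}\big],\tag{1}$$
where the first period counts as a change. The dual formula gives
$$h(w,P)=\max_\pi\sum_i\kappa_iw_i,\qquad \kappa_i=\sum_jP_{ij}(\pi_i-\pi_j-l_{ij}).\tag{2}$$
Here $-2\le\kappa_i\le1$ for all $i$, and $\kappa_i\le-\gamma$ for $i>k$. In particular, $h$ is $2$-Lipschitz in $\ell_1$. Also $|h|\le1$ when $\|w\|_1\le1$.

## 4. Regret Lower Bound

**Theorem 1 (Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. For all $k\ge2$, $T\ge1$ and $\theta\in(0,1/2]$, set*
$$n=2k\Big\lceil\frac{\log_2(4T)}{k+2}\Big\rceil+2k+2,\qquad c_{ij}=1\ \ (i\ne j),\qquad l_{ij}=1-\theta.$$
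*For every algorithm there is an i.i.d. instance satisfying Assumption 1 with $\gamma=1/4$, and with all margins at least $-\theta$, on which*
$$\mathrm{Regret}(T)\ge c_0\,\theta\,n^{-11}\,T^{k/(k+2)}-2.$$

The stock at each exceptional location acts as a dial with $m=2^b$ positions. The dial selects one of $m$ very different allocations in the profitable part of the network. The following function provides this coupling.

For $j\in\{0,\dots,m-1\}$, let $\mathrm{bin}(j)\in\{0,1\}^b$ be its binary expansion. Put $\eta_j(\zeta)=\|\zeta-\mathrm{bin}(j)\|_1/b$, which is affine on $[0,1]^b$.

**Lemma 1 (Selection by One Concave Coordinate).** *For $(\sigma,\zeta)\in[0,1]^{1+b}$ and $s=(m-1)\sigma$, let*
$$\Pi(\sigma,\zeta)=\sum_{j=0}^{m-1}\max\{|s-j|,\eta_j(\zeta)\}+(m-1)^2\sigma(1-\sigma)-\binom m2 .$$
*Then $\Pi$ vanishes at the $m$ points $(j/(m-1),\mathrm{bin}(j))$. Everywhere, it is at least $1/(4b)$ times the $\ell_1$ distance to this set.*

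The only nonconvex term depends on $\sigma$ alone, so one unprofitable location can supply it. With bounded costs, a network can realize $\Pi$ at scale about $m^{-2}$. Then $k$ dials give $m^k$ equally good base-stock levels.

We make one level better by about $m^{-2}$ through a parity constraint on rare days. The fleet is large enough to observe the parity of only one level at a time. Finding the good level takes about $m^{k+2}$ periods, and $m\approx T^{1/(k+2)}$ gives the theorem.

A state-dependent policy can sometimes beat every base-stock policy, which could offset the cost of learning. A potential function rules this out in our instances. The proofs are in Appendix A.

## 5. Online Repositioning with a Matching Regret Guarantee

### 5.1. Convex Surrogate Costs

Let $G_i(s)=\Pr(d_i<s)$ and $\Psi_i(s)=\mathbb E(s-d_i)^+$. The Bregman divergence of $\Psi_i$ is
$$D_i(s,a)=\Psi_i(s)-\Psi_i(a)-G_i(a)(s-a)=\mathbb E\big[(s-d_i)^+-(s-d_i)\mathbf 1\{d_i<a\}\big].\tag{3}$$
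The integrand lies in $[0,|s-a|]$, and $D_i(s,a)\le|s-a|\,|G_i(s)-G_i(a)|$. Write $D(y,u)=\sum_iD_i(y_i,u_i)$ and $\Psi(y)=\sum_i\Psi_i(y_i)$.

For an *anchor* $a\in[0,1]^k$, define
$$Q_a(y)=\sum_{i\le k}\big[2D_i(y_i,a_i)+(y_i-a_i)^2\big],\qquad F_a=F+Q_a,\qquad F_a^*=\min_\Delta F_a.$$

To transfer observations between stock levels, we treat censored demand as unlimited. Let
$$W^u(y)_i=y_i-(y_i-d_i)^+\mathbf 1\{d_i<u_i\}.$$
For every $y$, this vector can be computed from the sales at any stock $x\ge u$. It yields the model
$$F_a^u(y)=\mathbb E\,h(W^u(y),P)+Q_a(y)-\sum_{i\le k}D_i(\max\{y_i,u_i\},u_i).\tag{4}$$

**Lemma 2 (Convexity).** *The functions $F_a-\gamma\Psi$ and $F_a^u$ are convex, and*
$$0\le F_a(y)-F_a^u(y)\le3D(y,u).$$

### 5.2. Learning Challenges and Algorithm Design

Accuracy $\varepsilon$ requires about $\varepsilon^{-k/2}$ anchors. Spending $\varepsilon^{-2}$ periods on each would give only the exponent $(k+2)/(k+4)$. We instead spend about $\varepsilon^{-1}$ periods on each and let nearby anchors share the remaining data. Their optimal allocations may be far apart in $\ell_1$, but they are close in $D$, which controls the variance of the transfer.

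Let $\bar k=\max\{k,2\}$, and let $R$ be the largest integer with $3\cdot2^R\le T^{1/(\bar k+2)}$. If $R<1$, any fixed stock satisfies Theorem 2 below, so assume $R\ge1$. For a large absolute constant $C$, set
$$\beta=Cn\log(nT),\qquad A_0=15n^3/\gamma,\qquad A=33A_0,\qquad\Lambda=\big\lceil(40(R+2)A)^2\beta\big\rceil.$$

**Algorithm 1 (Multilevel Anchored Cutting).** The algorithm stops whenever the horizon is reached.

*Initialization.* Hold the whole fleet at each location for $\Lambda4^R$ periods, and form the empirical versions $\hat G_i$ and $\hat D_i$.

For $0\le\ell\le R$, partition $[0,1]^k$ into *level-$\ell$ cells* according to the value of
$$\big(\lfloor2^\ell(a_i+\hat G_i(a_i))\rfloor\big)_{i\le k}.$$
There are at most $(3\cdot2^\ell)^k$ such cells. Choose one anchor in each nonempty level-$R$ cell. Every anchor starts *live*, with region $K_a=\Delta$ and an arbitrary center $z_a\in\Delta$.

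*Phases.* For $r=1,\dots,R$, put $\varepsilon=4^{-r}$ and $m_\ell=\Lambda4^{-\ell}\varepsilon^{-2}$, and do the following.

1. **Collect shared data.** For each $\ell\le r$ and each level-$\ell$ cell containing a live anchor, hold the center of one such anchor for $m_\ell$ periods.

2. **Refine each live anchor $a$.** Start with $K=K_a$.
   - (a) Let $z$ be the centroid of $K$. Choose $v_1,\dots,v_{n-1}\in K-K$ spanning a parallelepiped of maximum volume. Query the *test points* $z$ and $z\pm v_j/n^2$. A query at $x$, described below, returns an estimate $\hat F_a^x$ of the function $F_a^x$. Write $\hat f_a(x)=\hat F_a^x(x)$, and let $\underline f$ be its minimum over the test points.
   - (b) If some test point $x$ has $\hat f_a(x)>\underline f+5\varepsilon$, replace $K$ by $\overline{\mathrm{conv}}\{y\in K:\hat F_a^x(y)\le\underline f+3\varepsilon\}$ and return to (a).
   - (c) Otherwise set $z_a=z$ and
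   $$K_a=\overline{\mathrm{conv}}\{y\in K:\ \hat F_a^z(y)\le\hat f_a(z)+3\varepsilon,\ \ \hat D(y,z)\le4A_0\varepsilon\}.$$

3. **Eliminate.** Discard $a$ if $\hat f_a(z_a)$ exceeds the smallest such value among live anchors by more than $A_0\varepsilon$.

After phase $R$, hold the center of any live anchor. If a region ever has zero volume, keep the current stock until the end.

*Query at $x$ for anchor $a$.* Let $z^0,\dots,z^r$ be the stocks held in Step 1 for the cells containing $a$. Hold $z^{r+1}=x$ for $m_{r+1}$ periods. With $u^\ell=z^\ell\wedge\dots\wedge z^{r+1}$, define
$$X_0=h(W^{u^0}(y),P),\qquad X_\ell=h(W^{u^\ell}(y),P)-h(W^{u^{\ell-1}}(y),P)\quad(1\le\ell\le r+1).$$
These variables sum to $h(W^x(y),P)$, and $X_\ell$ is observable at stock $z^\ell$. Estimate $\mathbb EX_\ell$ by its average over the block at $z^\ell$. Estimate the remaining terms of (4) using $\hat D_i$.

### 5.3. Regret Guarantee

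Let $a^*$ minimize $F_a^*$ over the chosen anchors. *Invariant $r$* says that $a^*$ is live and that every live anchor satisfies
$$F_a(z_a)\le F^*+A4^{-r},\tag{I1}$$
$$D(y,z_a)\le A\,(F_a(y)-F_a^*+4^{-r})\quad\text{for all }y\in\Delta,\tag{I2}$$
$$\{F_a\le F_a^*+4^{-r}\}\subseteq K_a\subseteq\{F_a\le F^*+A4^{-r}\}.\tag{I3}$$
Property (I2) makes the data collected at $z_a$ useful to other anchors. Near-optimality alone does not imply it, because a near-optimal stock may sit just below an atom of demand.

The next two lemmas hold on an event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix B.

**Lemma 3 (Query Accuracy).** *If Invariant $r-1$ holds when phase $r$ starts, then every query at $x\in K_a$ satisfies $|\hat F_a^x-F_a^x|\le4^{-r}$ on $K_a$.*

**Lemma 4 (Invariant).** *Invariant $r$ holds after phase $r$. Each phase makes $O(n\beta)$ queries per anchor.*

**Theorem 2 (Upper Bound).** *Under Assumption 1 and i.i.d. demand, Algorithm 1 satisfies*
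$$\mathrm{Regret}(T)=O\big(n^{12}\gamma^{-3}\log^5(nT)\;T^{\max\{1/2,\,k/(k+2)\}}\big),$$
*with an absolute implied constant.*

To see the threshold at $k=2$, ignore polynomial factors. Level $\ell$ has about $2^{k\ell}$ cells, and each incurs regret about $4^{-\ell}/\varepsilon$. The coarsest level dominates when $k<2$, and the finest dominates when $k>2$. The proofs are in Appendix B.

## 6. Discussion and Extension

### 6.1. Challenge of Dimensionality

**Corollary 1 (Optimal Exponent).** *Fix $k\ge0$ and $\gamma\le1/4$. Consider the exponents $\alpha$ for which regret $\mathrm{poly}(n)T^\alpha$ is attainable on all i.i.d. instances satisfying Assumption 1. Their infimum is $\max\{1/2,k/(k+2)\}$. It is unchanged if a factor $2^{o(n)}$ is allowed.*

For $k\ge2$, this follows from the two theorems because $n=\Theta(\log T)$ in Theorem 1. For $k\le1$, the lower bound is the classical $\Omega(\sqrt T)$ bound for predicting a biased coin: take $n=2$, $c=0$, $l=1$, $P=I$ and $d\in\{(1,0),(0,1)\}$.

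For example, when $k=3$, taking $T=2^{5b-2}$ shows that any guarantee $C(n)\sqrt T$ needs $C(n)\ge2^{n/12}/\mathrm{poly}(n)$ for infinitely many $n$.

With $k=n$ and $\gamma=1$, Assumption 1 is vacuous. Theorem 2 then gives regret $\widetilde O(T^{n/(n+2)})$ for each fixed $n\ge2$ and arbitrary costs. So the exponent $n/(n+1)$ is never necessary, although the number of unprofitable locations does produce a curse of dimensionality.

### 6.2. Extension to Adversarial Demand

**Proposition 1.** *Let $n=2$, $c_{12}=c_{21}=1$ and $l_{ij}=1-\theta$, with $\theta\in(0,1/2]$. For every algorithm and $T\ge6$, there is a fixed sequence $(d_t,P_t)$, on which location 2 always has margin $1-\theta$, such that the expected regret is at least*
$$\frac{\theta\,T^{2/3}}{6400\log_2T}-3.$$

Location 1 creates a cost barrier between two allocations, and crossing it acts as a switching cost. The proof is in Appendix C.

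## 7. Conclusion

Among guarantees polynomial in the network size, the number of unprofitable locations determines the optimal regret exponent. Several questions are not settled here. We have not optimized the powers of $n$ or given an efficient implementation. The upper bound counts locations with zero margin as exceptional. The lower bound lets $n$ grow logarithmically with $T$, so it does not determine the rate on a fixed network. For adversarial demand we prove only a lower bound.

---

# Supplemental Materials

## A. Proofs for the Lower Bound

### A.1. Proof of Lemma 1

At integers $s\in[0,m-1]$, we have $\sum_j|s-j|=s^2-(m-1)s+\binom m2$. The left side is linear between consecutive integers. Writing $\{s\}$ for the fractional part, we obtain
$$\Pi=\{s\}(1-\{s\})+\sum_j(\eta_j-|s-j|)^+.$$
Since $0\le\eta_j\le1$, this vanishes at the stated points.

For a general point, let $j$ be an integer nearest to $s$ and put $\delta=|s-j|$. Then
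$$\Pi\ge\delta/2+(\eta_j-\delta)^+\ge(\delta+\eta_j)/4.$$
The distance to the $j$th point is $\delta/(m-1)+b\eta_j\le b(\delta+\eta_j)$. ∎

### A.2. Proof of Theorem 1

Let $b=\lceil\log_2(4T)/(k+2)\rceil$, $m=2^b$ and $q=kb$. Then
$$m^{k+2}\ge4T,\qquad m^2\le8T^{2/(k+2)},\qquad m^k\ge4.$$

**Step 1: The network.** There are $k$ dial variables $\sigma_i$ and $q$ bit variables, grouped into vectors $\zeta^1,\dots,\zeta^k$ of length $b$. Each variable $i$ has two *stations*, $i+$ and $i-$. There are also a hub $\mathsf H$ and a sink, so $n=2(k+q)+2$. The exceptional locations are the $+$ stations of the dials.

Set
$$u=\frac1{q+1/2},\qquad v=\frac{u}{2(k+1)}\ge n^{-2},\qquad\text{so that}\quad qu+(k+1)v=1.$$
Let $u_i=u$ for bits and $u_i=v$ for dials. Let $\bar d$ equal $u_i$ at the stations $i\pm$, $v$ at the hub, and $0$ at the sink. Encode $z\in[0,1]^{k+q}$ by the stock $Y(z)$ that places $u_iz_i$ at $i+$, $u_i(1-z_i)$ at $i-$, and $v$ at the hub.

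A *day* is a pair $(d,P)$. On every day used below, the sink has no demand and stations receive no trips from other locations. Unspecified trips are round trips. The margin of a location is $P_{ii}-\theta$. Every nonexceptional location will have $P_{ii}\ge3/4$, as required.

**Step 2: Reduction of arbitrary policies to a static cost.** Let
$$V(x)=(v-x_{\mathsf H})^+-\sum_{\text{stations }r}x_r.$$
Since $M(y-x)=\sum_j(y_j-x_j)^+$, we have $V(x)-V(y)\le M(y-x)\le1$. For a day that takes stock $y$ to state $x'$ with sales $w$, put
$$\varphi(y)=V(x')-V(y)-(1-\theta)\|w\|_1.$$
The maps $V$, $y\mapsto x'$ and $y\mapsto w$ are $1$-Lipschitz in $\ell_1$, so $\varphi$ is $3$-Lipschitz. Telescoping gives, for every policy,
$$\sum_t\widetilde C_t\ge\sum_t\varphi_t(y_t)-1.\tag{5}$$
If $y_{\mathsf H}=v$, then $V(x')-V(y)=M(y-x')$, so $\varphi(y)=h(w,P)$. For a law of days, write $\Phi=\mathbb E\varphi$. Thus $\Phi(y)=F(y)$ whenever $y_{\mathsf H}=v$.

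**Step 3: Mixing laws.** Say that a function has *slope $\lambda$ at $\mathcal U$* if it is constant on the closed set $\mathcal U$ and exceeds that constant by at least $\lambda\,\mathrm{dist}_1(y,\mathcal U)$.

Suppose $\Phi$ has slope $\lambda\le1$ at $\mathcal U$, and let $\Phi'$ come from another law. Mix in the second law with probability $\lambda/12$, obtaining $\Phi''$. If $y'$ is a point of $\mathcal U$ nearest to $y$, the Lipschitz bound gives
$$\Phi''(y)\ge\Phi''(y')+\tfrac\lambda2\|y-y'\|_1.\tag{6}$$
Consequently, if the restriction of $\Phi'$ to $\mathcal U$ has slope $\lambda'\le1$ at $\mathcal U'\subseteq\mathcal U$, then $\Phi''$ has slope $\lambda\lambda'/12$ at $\mathcal U'$ on all of $\Delta$.

**Step 4: Creating $m^k$ optimal levels.** We mix four laws in order.

(i) Take $d=\bar d$ and $P=I$. Up to a constant, $\Phi=(1-\theta)\sum_j(y_j-\bar d_j)^+$. This has slope $1/4$ at $\mathcal U_1=\{y\in\Delta:y\le\bar d\}$.

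(ii) Take demand $v$ at the hub only, and $P=I$. On $\mathcal U_1$, this has slope $1/4$ at $\mathcal U_2=\{y\in\mathcal U_1:y_{\mathsf H}=v\}$.

(iii) A *hinge day* has demand $\bar d$ and parameters $p_0,p_r\in[0,1/4]$. Station $r$ sends a fraction $p_r$ of its trips to the hub and $1/4-p_r$ to the sink. The hub sends a fraction $p_0$ to the sink. On $\mathcal U_2$,
$$\varphi(y)=\text{const}+\Big(p_0v-\sum_rp_ry_r\Big)^+.\tag{7}$$
Choose a variable $i$ uniformly. Take $p_{i\pm}=v/4$, $p_0=u_i/4$, and all other $p_r=0$. The last term of (7) becomes $\frac v4(u_i-y_{i+}-y_{i-})^+$.

On $\mathcal U_2$ the stations hold $\sum_iu_i$ in total. The distance to $\mathcal U_3=Y([0,1]^{k+q})$ is therefore at most $2\sum_i(u_i-y_{i+}-y_{i-})^+$. So, on $\mathcal U_2$, this law has slope $v/(4n)$ at $\mathcal U_3$.

(iv) Let $a(z)=a_0+\sum_ia_iz_i$ satisfy $|a|\le1$ on the cube, with $a^+\not\equiv0$. Choose
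$$p_{i+}=\frac{v(-a_i)^+}{8u_i},\qquad p_{i-}=\frac{v\,a_i^+}{8u_i},\qquad p_0=\frac18\max a.$$
These lie in $[0,1/4]$, and (7) gives $\varphi(Y(z))=\text{const}+\frac v8a(z)^+$.

An *unprofitable day* for dial $i$ has demand only at $i+$, uniform on $[0,v]$, and all these trips end at the sink. On $\mathcal U_3$ it gives $\Phi=\frac{\theta v}2(2\sigma_i-\sigma_i^2)$.

Now use the identities
$$\sigma(1-\sigma)=(2\sigma-\sigma^2)+(1-\sigma)^+-1,\qquad\max\{|x|,|y|\}=\tfrac12\sum_{\pm,\pm}(\pm x\pm y)^+.$$
Since $|s-j|+\eta_j\le m$, they express $\Pi/(m-1)^2$, up to a constant, as $2\sigma-\sigma^2$ plus a nonnegative combination of functions $a^+$ with $|a|\le1$. This combination has total weight at most $1+2m^2/(m-1)^2\le9$.

Hence days of total weight at most $2/(\theta v)+72/v\le38/(\theta v)$ realize $\Pi/(m-1)^2$. Summing over dials and normalizing gives a law with
$$\Phi(Y(z))=\text{const}+\rho\sum_{i=1}^k\Pi(\sigma_i,\zeta^i),\qquad\rho\ge\frac{\theta v}{38km^2}.$$

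For $J\in\{0,\dots,m-1\}^k$, let $S^J$ encode $\sigma_i=J_i/(m-1)$ and $\zeta^i=\mathrm{bin}(J_i)$. The map $Y$ is $1$-Lipschitz. By Lemma 1, this law has slope $\rho/(4b)$ on $\mathcal U_3$ at $\mathcal U_4=\{S^J\}_J$.

Three applications of Step 3 now give a law $\mu$ with slope
$$\lambda=c_1\theta n^{-6}m^{-2}$$
at $\mathcal U_4$ on all of $\Delta$, for an absolute constant $c_1\in(0,1)$.

**Step 5: Hiding a better level.** Let $u_0=1/(q+1)$ and $\tau=\lfloor q/2\rfloor$. Note that $u-u_0\ge n^{-2}$.

On a *signal day*, bit station $r$ has demand $u_0+(u-u_0)\xi_r$ with $\xi_r\in\{0,1\}$. Other demands equal $\bar d$. Each bit station sends a fraction $v/4$ of its trips to the hub. The hub sends a fraction $(qu_0+(u-u_0)\tau)/4\le1/4$ to the sink.

Let $B_J$ be the set of $q$ bit stations stocked by $S^J$, and put $\Sigma_J=\sum_{r\in B_J}\xi_r$. On a signal day, $\varphi(S^J)$ is an affine function of $\Sigma_J$, the same for every $J$, plus
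$$\tfrac v4(u-u_0)(\tau-\Sigma_J)^+.$$

Mix signal days into $\mu$ with probability $\alpha=\lambda/12$. In the null instance $\varnothing$, the vector $\xi$ is uniform. In instance $J$, it is uniform subject to $\Sigma_J\equiv\tau\pmod2$.

Because $q\ge2$, this conditioning preserves $\mathbb E\Sigma_J$. It changes $\mathbb E(\tau-\Sigma_J)^+$ by
$$2^{-q}\sum_{j<\tau}(-1)^{j+\tau}\binom qj(\tau-j)=-2^{-q}\binom{q-2}{\tau-1}\le-\frac1{4q}.$$
The equality compares coefficients of $x^{\tau-1}$ in $(1-x)^q(1-x)^{-2}=(1-x)^{q-2}$.

Let $\phi_0$ be the common value of $\Phi_\varnothing$ on $\mathcal U_4$. We have shown that
$$\Phi_J(S^J)=\phi_0-\varepsilon,\qquad\varepsilon\ge\frac{\alpha}{16n^5}.$$

Say that $y$ *probes* $J$ if $y_r>u_0$ for all $r\in B_J$. At most $q$ coordinates of $y$ exceed $u_0$, so $y$ probes at most one $J$.

If $y$ does not probe $J$, its sales do not depend on $\xi_r$ for some $r\in B_J$. The other bits are uniform in both instances. The observation therefore has the same law under $J$ and $\varnothing$, and $\Phi_J(y)=\Phi_\varnothing(y)$.

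By (6), both $\Phi_J$ and $\Phi_\varnothing$ attain their minima on $\mathcal U_4$. These minima are $\phi_0-\varepsilon$ and $\phi_0$. Thus
$$\Phi_J(y)\ge\phi_0-\varepsilon\,\mathbf 1\{y\text{ probes }J\}\qquad\text{for all }y\in\Delta.\tag{8}$$

**Step 6: Regret.** Let $N_J$ count the periods in which the algorithm probes $J$. Choose $J$ with $\mathbb E_\varnothing N_J\le T/m^k$. The histories under $J$ and $\varnothing$ can be coupled until $J$ is first probed on a signal day. Their total variation distance is therefore at most
$$\alpha\,\mathbb E_\varnothing N_J\le T/m^{k+2}\le1/4.$$
Hence $\mathbb E_JN_J\le T/m^k+T/4\le T/2$.

Base-stock level $S^J$ has expected cost at most $T(\phi_0-\varepsilon)+1$. By (5) and (8), the regret is at least $\varepsilon T/2-2$. Substituting the bounds on $\varepsilon$ and $m^2$ proves the theorem. ∎

## B. Analysis of Algorithm 1

### B.1. Proof of Lemma 2

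Write $e_i=(y_i-d_i)^+$ and $\chi_i=\mathbf 1\{i\le k\}$. By (2) and (3),
$$F_a(y)=\mathbb E\max_\pi\sum_i\big[\kappa_iy_i+(2\chi_i-\kappa_i)e_i\big]+\text{a convex quadratic in }y.$$
Every coefficient $2\chi_i-\kappa_i$ is at least $\gamma$, so $F_a-\gamma\Psi$ is convex.

Next,
$$\mathbb E[e_i\mathbf 1\{d_i\ge u_i\}]=D_i(\max\{y_i,u_i\},u_i)\le D_i(y_i,u_i).\tag{9}$$
Hence $F_a^u$ has the same representation as $F_a$, except that the coefficient of $e_i$ is $\chi_i$ when $d_i\ge u_i$. The remaining claims follow from $0\le\chi_i\le2\chi_i-\kappa_i\le\chi_i+3$. ∎

### B.2. The Event $\mathcal E$

Let $\mathcal X$ consist of the following functions of $(d,P)$, over all parameter values:

- $h(W^u(y),P)$ and $h(W^u(y),P)-h(W^{u'}(y),P)$;
- the integrands in (3);
- the indicators $\mathbf 1\{d_i<s\}$.

Let $\mathcal E$ be the event that, for every block of consecutive periods and every $X\in\mathcal X$,
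$$|\hat{\mathbb E}X-\mathbb EX|\le\sqrt{\beta\,\mathbb EX^2/m}+\beta/m,\tag{10}$$
where $m$ is the block length and $\hat{\mathbb E}$ is the block average.

To bound its probability, let $\eta=(nT)^{-3}$. For each $i$, split $[0,1]$ into $O(1/\eta)$ intervals on which both $s$ and $G_i(s)$ vary by at most $\eta$. Each $X$ is bounded by $2$ and has at most $3n$ parameters. Within a product of these intervals, $X$ varies by $O(n\eta)$ outside an event of probability $O(n\eta)$.

Thus $\mathcal X$ is covered by $(nT)^{O(n)}$ brackets $\underline X\le X\le\overline X$ with $\mathbb E(\overline X-\underline X)=O(1/T)$. The endpoints have second moments at most $\mathbb EX^2+O(1/T)$. Apply Bernstein's inequality to the endpoints, with a union bound over brackets and at most $T^2$ blocks. For large $C$, this gives $\Pr(\mathcal E)\ge1-1/T$. Since (10) is uniform, it also applies to parameters chosen from the data.

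From now on assume $\mathcal E$. The initialization gives
$$|\hat G_i-G_i|\le2^{-R},\qquad|\hat D(y,z)-D(y,z)|\le\tfrac12D(y,z)+4^{-R}.\tag{11}$$

If $a,a'\in[0,1]^k$ share a level-$\ell$ cell, then $|a_i-a_i'|\le2^{-\ell}$ and $|G_i(a_i)-G_i(a_i')|\le3\cdot2^{-\ell}$. So $D_i(a_i,a_i')\le3\cdot4^{-\ell}$. Applying this to the level-$R$ cell of a minimizer of $F$ yields
$$F_{a^*}^*\le F^*+7k4^{-R}.\tag{12}$$

Moreover, the identity
$$D_i(s,a_i')=D_i(s,a_i)+D_i(a_i,a_i')+(G_i(a_i)-G_i(a_i'))(s-a_i)$$
gives $2D_i(s,a_i')\le2D_i(s,a_i)+(s-a_i)^2+15\cdot4^{-\ell}$. It follows that $Q_{a'}\le3Q_a+17k4^{-\ell}$. Since $F\ge F^*$,
$$F_{a'}(y)-F^*\le3(F_a(y)-F^*)+17k4^{-\ell}.\tag{13}$$

### B.3. Proof of Lemma 3

Let $\varepsilon=4^{-r}$ and $x,y\in K_a$. For $\ell\le r$, the stock $z^\ell$ is the previous center of an anchor in the same level-$\ell$ cell as $a$. By (I2), (13) and (I3),
$$D(y,z^\ell)\le A(12A\varepsilon+17k4^{-\ell}+4\varepsilon)\le14A^24^{-\ell}.$$

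For $\ell\ge1$, the vectors $W^{u^\ell}(y)$ and $W^{u^{\ell-1}}(y)$ differ in coordinate $i$ only if $u_i^{\ell-1}\le d_i<u_i^\ell$. This forces $u_i^{\ell-1}=z_i^{\ell-1}$. Therefore
$$|X_\ell|\le2\sum_i(y_i-d_i)^+\mathbf 1\{d_i\ge z_i^{\ell-1}\}\le2.$$
By (9), $\mathbb EX_\ell^2\le4D(y,z^{\ell-1})\le224A^24^{-\ell}$. The last bound also holds for $X_0$.

By (10), each of the $r+2$ averages has error at most
$$15A\varepsilon\sqrt{\beta/\Lambda}+4\beta\varepsilon/\Lambda\le\frac{\varepsilon}{2(R+2)}.$$

It remains to bound the error in the terms $D_i$ of (4). By (I3), $Q_a\le4A\varepsilon$ on $K_a$. So $|y_i-a_i|$ and $|y_i-x_i|$ are at most $4\sqrt{A\varepsilon}$ for $i\le k$. By (10), each such term has error at most
$$4\varepsilon\sqrt{A\beta/\Lambda}+\beta\varepsilon/\Lambda\le\varepsilon/(6n).$$
Their coefficients have absolute values summing to $3k$. The total error is at most $\varepsilon$. ∎

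### B.4. Proof of Lemma 4

Invariant $0$ holds because $F_a-F^*\le2+3k$ and $D\le2$. Assume Invariant $r-1$. Fix a live anchor $a$, a minimizer $y^*$ of $F_a$, and the set $L=\{F_a\le F_a^*+\varepsilon\}$.

We use two classical facts about a convex body $K$ of dimension $n-1$ with centroid $z$:

- $z-K\subseteq(n-1)(K-z)$ (Minkowski–Radon).
- Every closed half-space containing $z$ contains at least $1/e$ of the volume of $K$ (Grünbaum 1960).

*Test points.* The first fact gives $K-K\subseteq n(K-z)$. So every test point has the form $(1-1/n)z+y/n$ with $y\in K$. It is the centroid of the subset $(1-1/n)K+y/n$, whose relative volume is at least $1/e$. Every closed half-space containing a test point thus contains at least $e^{-2}$ of the volume of $K$.

*Cuts.* Initially $L\subseteq K$. For $y\in L$, Lemmas 2 and 3 give
$$\hat F_a^x(y)\le F_a^*+2\varepsilon\le\underline f+3\varepsilon,\tag{14}$$
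so every cut preserves $L$.

After a cut, $K$ lies in the closed convex set $\{F_a^x\le\underline f+4\varepsilon\}$, which excludes $x$. Its volume therefore shrinks by a factor of at most $1-e^{-2}$. By convexity, $L$ contains a copy of $\Delta$ scaled by $\varepsilon/(2+3k)$ about $y^*$. Hence there are $O(\beta)$ cuts and $O(n\beta)$ queries.

*The final center.* By Lemma 2, there is a vector $g$ such that
$$F_a(y)\ge F_a(z)+\langle g,y-z\rangle+\gamma D(y,z)\qquad(y\in\Delta).\tag{15}$$
It is obtained by adding $\gamma(G_i(z_i))_i$ to a subgradient of $F_a-\gamma\Psi$ at $z$.

At termination, all test points satisfy $F_a(x)\le F_a(z)+7\varepsilon$. So $|\langle g,v_j\rangle|\le7n^2\varepsilon$. By maximality of the volume and Cramer's rule, every vector in $K-K$ is a combination of the $v_j$ with coefficients in $[-1,1]$. Thus
$$|\langle g,y-y'\rangle|\le7n^3\varepsilon\qquad(y,y'\in K).$$
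In particular, $F_a(z)\le F_a^*+7n^3\varepsilon$.

For any $y\in\Delta$, put $E=F_a(y)-F_a^*+\varepsilon$. The point $y^*+(\varepsilon/E)(y-y^*)$ lies in $L\subseteq K$. So $|\langle g,y-y^*\rangle|\le7n^3E$, and hence $|\langle g,y-z\rangle|\le14n^3E$. Now (15) gives
$$D(y,z)\le A_0E,\tag{16}$$
which proves (I2).

*The new region.* By (11), (14) and (16), every point of $L$ passes both tests in Step 2(c). Conversely, a point that passes has $D(y,z)\le10A_0\varepsilon$ and $F_a^z(y)\le F_a(z)+5\varepsilon$. Lemma 2 then gives
$$F_a(y)\le F_a(z)+31A_0\varepsilon.\tag{17}$$
By convexity, (17) holds throughout the new $K_a$.

*Elimination.* For every live $a$,
$$\hat f_{a^*}(z_{a^*})\le F_{a^*}^*+(7n^3+1)\varepsilon\le\hat f_a(z_a)+(7n^3+2)\varepsilon.$$
So $a^*$ survives. By (12), every survivor satisfies
$$F_a(z_a)\le F^*+(7k+7n^3+2+A_0)\varepsilon\le F^*+2A_0\varepsilon.$$
This proves (I1). Together with (17), it proves (I3). ∎

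### B.5. Proof of Theorem 2

We bound the sum in (1). The complement of $\mathcal E$ contributes $O(1)$ in expectation. On $\mathcal E$, the initialization contributes $O(n\Lambda4^R)$.

Every stock held in phase $r$ is a previous center or lies in a previous region. Since $F\le F_a$, its gap $F(y)-F^*$ is at most $4A4^{-r}$. A block of $m_\ell$ periods therefore contributes $O(A\Lambda4^{r-\ell})$, including the change of stock. The shared blocks of phase $r$ contribute
$$O\Big(A\Lambda\sum_{\ell\le r}(3\cdot2^\ell)^k4^{r-\ell}\Big)=O\big(RA\Lambda(3\cdot2^R)^{\bar k}\big).$$
Its queries contribute $O(n\beta A\Lambda(3\cdot2^R)^k)$. The periods after phase $R$ contribute at most $AT4^{-R}+1$.

By the choice of $R$, we have $(3\cdot2^R)^{\bar k}\le T^{\bar k/(\bar k+2)}$ and $T4^{-R}\le36\,T^{\bar k/(\bar k+2)}$. Summing over phases gives
$$\mathrm{Regret}(T)=O\big(nR\beta A\Lambda\,T^{\bar k/(\bar k+2)}\big).$$
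Finally, $nR\beta A\Lambda=O(n^{12}\gamma^{-3}\log^5(nT))$. ∎

## C. Proof of Proposition 1

We use Theorem 2 of Dekel et al. (2014). For $T\ge6$, there is a random loss sequence $\ell_t:\{1,2\}\to[0,1]$, drawn in advance, such that every player with bandit feedback satisfies
$$\mathbb E\Big[\sum_t\ell_t(I_t)+N-\min_i\sum_t\ell_t(i)\Big]\ge\frac{T^{2/3}}{100\log_2T}.\tag{18}$$
Here $I_t$ is the arm played, and $N$ counts switches, including the first action.

Let $l=1-\theta$. Given the losses, draw each day independently as follows.

| Probability | Demand | Trips |
|---|---|---|
| $1/2$ | $(1/2,\,0)$ | from 1 to 2 |
| $\theta/(4l)$ | $(1,\,0)$ | round trips |
| $\theta/(32l)$ | $d_i=1-\ell_t(i)/2$ | round trips |
| remainder | $(0,\,0)$ | round trips |

Let $x_t$ and $s_t$ be the stock at location 1 before and after repositioning. Put $\delta_t=\min\{s_t,1-s_t\}$, and let $I_t$ be a location holding $1-\delta_t$. The other location holds at most $1/2$, so its sales reveal nothing about its loss. Thus $I_t$ is a valid bandit strategy.

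The repositioning cost is $(s_t-x_t)+2(x_t-s_t)^+$. The sum of the terms $s_t-x_t$ is within $1$ of the total volume of one-way trips, so we charge each unit of these trips a cost of $1$.

The first two day types then contribute $\frac\theta2\min\{s_t,\frac12\}-\frac\theta4s_t=\frac\theta4\delta_t$ in expectation. The third contributes at least $\frac\theta{32}(-1+\ell_t(I_t)/2-\delta_t)$. Given the losses, the algorithm's expected cost is therefore at least
$$-1-\frac{\theta T}{32}+\mathbb E\sum_t\Big[2(x_t-s_t)^++\frac{7\theta}{32}\delta_t+\frac\theta{64}\ell_t(I_t)\Big].$$
Keeping the whole fleet at location $i$ has expected cost at most $1-\frac{\theta T}{32}+\frac\theta{64}\sum_t\ell_t(i)$.

If $I_{t-1}=1$ and $I_t=2$, then $x_t\ge1/2-\delta_{t-1}$ and $s_t=\delta_t$. Hence $(x_t-s_t)^++\delta_{t-1}+\delta_t\ge1/2$. At least $(N-2)/2$ switches are of this kind, so
$$\sum_t\big[(x_t-s_t)^++2\delta_t\big]\ge(N-2)/4.$$
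The expected regret is thus at least $\theta/64$ times the left side of (18), minus $3$. By averaging, some fixed sequence of days attains this bound. ∎
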